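# Controlling the Critic's Gradients by the Neural Distance: Sharp Bounds for Generative Adversarial Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative adversarial network (GAN) is trained to reduce a neural distance, and it is natural to hope that the critic's gradients shrink with that distance. The upper bound of Sohn and Song (2024) does not give this conclusion, because it also contains a covariance remainder and a total variation or Wasserstein term. This work removes both terms and finds the optimal dependence on the neural distance $\delta$. For ReLU and leaky ReLU critics of any fixed architecture, and for each data distribution, we determine the largest possible mean gradient up to constants. Its order is $\sqrt\delta$ when the data have a bounded density, with no regularity required of the generator. The constant is free of the input dimension. It is exponential in the number of hidden units, and we show that this is unavoidable. After averaging over one weight, a square-root bound holds for all distributions on a ball, with a constant free of depth and width. For smooth activations, we obtain the optimal orders $\delta^{1-1/s}$ under smoothness $s$ and $\delta\log^2(1/\delta)$ under analyticity. Finally, we show that tempering by convex interpolation can improve the exponent for singular data.

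## 1 Introduction

A GAN fits a generator $G$ by minimizing the neural distance $d_{\mathcal D}(p_X,p_{G(Z)})$, the largest difference of means that a critic $D\in\mathcal D$ can detect between the data $X\in\mathbb R^{d_X}$ and the synthetic sample $G(Z)$, $Z\in\mathbb R^{d_Z}$ (Arora et al., 2017). The critic is updated by gradient ascent on a minibatch loss $\hat L_b$, so the size of its gradients matters for the stability of training.

Sohn and Song (2024) related these gradients to the neural distance and used the relation to motivate a parallel tempering scheme. For the $(r,c)$th weight in layer $l$, their Theorem 1 reads

$$
\frac{|\partial\hat L_b/\partial W_{l,r,c}|}{C_{\mathbf w}(l)}\le C_{\kappa,1}(l)\,d_{\mathcal D}+C_{\kappa,2}(l)\,d_\kappa+C_{\kappa,3}(l)+O_p(n_b^{-1/2}). \tag{1}
$$

Here $n_b$ is the minibatch size and $C_{\kappa,3}(l)$ is a difference of covariances. The discrepancy $d_\kappa$ is the total variation distance $d_{\rm TV}$ for ReLU, and the 1-Wasserstein distance $d_{W_1}$ for activations with a Lipschitz derivative. The extra terms can dominate. If $p_X$ has a density and $d_Z<d_X$, then $d_{\rm TV}=1$ for every Lipschitz generator, however small $d_{\mathcal D}$ is.

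Several related comparisons are known. The Kolmogorov distance is at most a multiple of $\sqrt{d_{W_1}}$ when one law has a bounded density; Gaunt and Li (2022) give general versions of this smoothing argument. Park et al. (2025) bounded the $\beta$-Hölder metric by the power $2\beta/(d_X+3)$ of a single-unit ReLU distance, for $\beta<(d_X+3)/2$. Foster et al. (2018) studied the sampling error of gradients, using a margin condition on the weights for a ReLU unit. The gradient of a deep ReLU critic, however, is discontinuous across many polyhedral faces, and its pre-activations may have no margin. We know of no earlier sharp bound on it in terms of the critic's own neural distance.

This work proves such a bound. The main step approximates the discontinuous pieces of the gradient by signed combinations of critics *of the same architecture*, with total coefficient of order $1/\epsilon$ at resolution $\epsilon$.

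Section 2 fixes the setting. Section 3 gives the bounds at every weight, at typical weights, and for smooth activations, together with their optimality. Section 4 treats tempering, and Section 5 discusses limitations. Proofs appear in the Supplementary Material (SM).

## 2 Gradient Estimation in GAN

### 2.1 Neural distance

For $d\ge2$, let $\mathcal D$ consist of the networks
$$
D_{\mathbf w}(x)=W_d\,\kappa_{d-1}(W_{d-1}\cdots\kappa_1(W_1x)),\qquad \mathbf w=(W_1,\dots,W_d),
$$
where $W_d$ is a row vector and the widths are fixed but arbitrary. Let $N$ be the width of the first hidden layer and $H$ the total number of hidden units. As in Sohn and Song (2024), biases enter through a constant input coordinate. We write $p=p_X$, $q=p_{G(Z)}$, and
$$
d_{\mathcal D}=d_{\mathcal D}(p,q)=\sup_{D\in\mathcal D}|\mathbf E_pD-\mathbf E_qD|.
$$
We use the following assumptions.

- **(A1)** Bounded parameter: $\mathbf w$ ranges over $\mathbf W=\{\mathbf w:\|W_l\|_F\le M_w(l)\text{ for all }l\}$.
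- **(A2)** Lipschitz activation: $\kappa_j$ is $K_\kappa(j)$-Lipschitz and $\kappa_j(0)=0$.
- **(A3)** Bounded support: $p$ and $q$ are supported in $\{\|x\|\le B\}$.

A norm-bounded generator with bounded input satisfies (A3) for some $B$, and nothing else about $G$ is used. The natural scales are
$$
S=B\prod_{l=1}^dM_w(l)\prod_{j=1}^{d-1}K_\kappa(j),\qquad S_l=\frac{S}{M_w(l)},\qquad \delta=\frac{d_{\mathcal D}}{S}.
$$

### 2.2 Estimation from minibatches

Let $\hat L_b=n_b^{-1}\sum_{i=1}^{n_b}\{D_{\mathbf w}(X_i)-D_{\mathbf w}(G(Z_i))\}$, with independent samples drawn afresh given the current iterates. Let $g_l(\mathbf w;x)$ be the backpropagated gradient of $D_{\mathbf w}(x)$ in $W_l$. Then $\|g_l\|_F\le S_l$, and $\partial\hat L_b/\partial W_l$ has mean
$$
\Gamma_l(\mathbf w)=\mathbf E_p\,g_l(\mathbf w;\cdot)-\mathbf E_q\,g_l(\mathbf w;\cdot).
$$
By independence, $\mathbf E\|\partial\hat L_b/\partial W_l-\Gamma_l\|_F^2\le2S_l^2/n_b$. McDiarmid's inequality then gives, with probability at least $1-\eta$,
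$$
\Big\|\frac{\partial\hat L_b}{\partial W_l}\Big\|_F\le\|\Gamma_l(\mathbf w)\|_F+S_l\,\frac{\sqrt2+2\sqrt{\log(1/\eta)}}{\sqrt{n_b}}. \tag{2}
$$
To improve (1), it therefore remains to bound $\Gamma_l$. The bounds in Theorems 1 and 3 concern the whole matrix, and hence every entry.

## 3 Sharp Bounds via the Neural Distance

### 3.1 ReLU critics at every weight

We first consider ReLU and leaky ReLU.

- **(A4)** Every activation is $\kappa(t)=\max\{t,at\}$ for a fixed $a\in[0,1)$, with $K_\kappa(j)=1$. Backpropagation uses $\kappa'(0)=a$.

The answer depends on how much mass the data place near a hyperplane.

**Definition 1.** For $X\sim p$, define
$$
\rho_p(\epsilon)=\sup_{\|u\|=\|v\|=1}\frac1B\,\mathbf E\big[|v^\top X|\,1\{|u^\top X|\le\epsilon|v^\top X|\}\big],\qquad
\omega_p(\delta)=\inf_{0<\epsilon\le1}\Big\{\rho_p(\epsilon)+\frac\delta\epsilon\Big\}.
$$

These functions involve neither $q$ nor the critic's weights.

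**Proposition 1.** Under (A3), the following hold for $0<\delta\le1$.

(a) If $P(|u^\top X|\le\epsilon B)\le\Lambda\epsilon^\beta$ for some $\beta>0$, all unit $u$ and all $\epsilon\in(0,1]$, then $\omega_p(\delta)\le2\Lambda^{1/(1+\beta)}\delta^{\beta/(1+\beta)}$.

(b) If $d_X\ge2$ and $P(X\ne0)>0$, then $\omega_p(\delta)\ge c_p\sqrt\delta$ for some $c_p>0$.

(c) $\lim_{\delta\downarrow0}\omega_p(\delta)=\sup_{\|u\|=\|v\|=1}B^{-1}\mathbf E[|v^\top X|\,1\{u^\top X=0\}]$.

Our main result identifies $\omega_p$ as the order of the largest mean gradient.

**Theorem 1.** Suppose (A1–4) hold.

(i) There is a constant $C_a$, depending only on $a$, such that for all $p$, $q$, $\mathbf w\in\mathbf W$ and $l$,
$$
\|\Gamma_l(\mathbf w)\|_F\le C_a\,48^H\,S_l\,\omega_p(\delta).
$$
If $d=2$, the factor $48^H$ can be omitted.

(ii) For every architecture, every $p$ and every $\delta_0\in(0,1]$,
$$
\sup_{q:\ d_{\mathcal D}(p,q)\le S\delta_0}\ \sup_{\mathbf w\in\mathbf W}\|\Gamma_1(\mathbf w)\|_F\ge\frac{1-a}{44}\,S_1\,\omega_p(\delta_0),
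$$
where $q$ ranges over laws on the ball in (A3).

(iii) For every even $H\ge6$, there are a ReLU architecture with $d=3$ and $H$ hidden units, and $p,q,\mathbf w$, such that $\|\Gamma_2(\mathbf w)\|_F\ge\frac16\,2^{H/2}S_2\,\omega_p(\delta)>0$.

Suppose the data have a bounded density, before any constant coordinate is appended. Then Proposition 1(a) applies with $\beta=1$. By (2), the bound (1) can be replaced by
$$
\big\|\partial\hat L_b/\partial W_l\big\|_F\le C\sqrt{d_{\mathcal D}(p_X,p_{G(Z)})}+O_p(n_b^{-1/2}),
$$
where $C$ does not depend on the iterates. The exponent is the same at all depths and dimensions, and $q$ may be singular.

**Remark 1.** By Theorem 1(ii) and Proposition 1(b), no nontrivial data distribution in dimension at least two admits an exponent above $1/2$. In particular, (1) becomes false if the extra terms are simply deleted. By Proposition 1(c), the mean gradients vanish uniformly as $d_{\mathcal D}\to0$ if and only if $P(u^\top X=0,\ X\ne0)=0$ for every $u\neq0$.

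### 3.2 ReLU critics at typical weights

The exponential constant comes from exceptional weights. Averaging along a single segment removes it, along with all dependence on $\rho_p$.

**Theorem 2.** Suppose (A1–4) hold. Fix a layer $l$ and a matrix $U$ with $\|U\|_F=1$. Let $\mathbf w_t$ be obtained from $\mathbf w$ by replacing $W_l$ with $W_l+tU$, and let $\mathcal I$ be an interval on which $\mathbf w_t\in\mathbf W$. Then
$$
\int_{\mathcal I}\langle U,\Gamma_l(\mathbf w_t)\rangle^2\,dt\le4S_l\,d_{\mathcal D}(p,q)\,d_{\rm TV}(p,q)\le4S_l\,d_{\mathcal D}(p,q).
$$
For any ReLU architecture with $d_X\ge2$, the constant $4$ cannot be replaced by a number below $1/4$.

For example, suppose that $W_{l,r,c}$ has conditional density at most $\Lambda$ given the other weights and the generator. Conditionally on those,
$$
\mathbf E\Big[\Big(\frac{\partial\hat L_b}{\partial W_{l,r,c}}\Big)^2\Big]\le4\Lambda S_l\,d_{\mathcal D}+\frac{2S_l^2}{n_b}.
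$$
Sohn and Song (2024) use (1) to bound the variance of a gradient through its second moment. Here the second moment is bounded through the neural distance alone, with no factor for depth, width or dimension beyond the norm scale $S_l$.

### 3.3 Smooth critics

With smooth activations, a bound at every weight needs no regularity of either distribution.

**Theorem 3.** Suppose (A1–3) hold and $\mathbf w\in\mathbf W$. Below, $C$ depends on $d$, $B$, $M_w(\cdot)$, $s$ and the activations, but not on the widths or $d_X$.

(i) If $\kappa_j',\dots,\kappa_j^{(s-1)}$ are bounded and Lipschitz for all $j$ and an integer $s\ge2$, then
$$
\|\Gamma_l(\mathbf w)\|_F\le C\min\Big\{d_{\mathcal D}^{1-1/s}\,d_{\rm TV}^{1/s},\ d_{\mathcal D}^{1-1/(s-1)}\,d_{W_1}^{1/(s-1)}\Big\}.
$$

(ii) If every $\kappa_j$ extends holomorphically to a strip around $\mathbb R$, with bounded derivative there, then
$$
\|\Gamma_l(\mathbf w)\|_F\le C\,d_{\mathcal D}\log^2\Big(e+\frac{\min\{d_{\rm TV},d_{W_1}\}}{d_{\mathcal D}}\Big),
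$$
where the right side is zero if $d_{\mathcal D}=0$.

(iii) The orders $d_{\mathcal D}^{1-1/s}$ and $d_{\mathcal D}\log^2(1/d_{\mathcal D})$ are attained along sequences with $d_{\mathcal D}\to0$, already for $d=2$, any width, and $M_w(\cdot)=B=1$. The first is attained by each activation in (i) that is piecewise $C^{s+1}$ and whose $s$th derivative jumps at zero. The second is attained by Tanh.

Part (i) covers ELU with $s=2$. Part (ii) covers Tanh, GELU and SiLU. For Sigmoid, which does not vanish at zero, the same proof applies with $C$ depending also on the widths. Since $d_{\mathcal D}\le Cd_{W_1}$, both bounds are $O(d_{W_1})$, so they recover the order in (1). For analytic activations, the additive term $d_{W_1}$ is reduced to a logarithmic factor.

## 4 Tempered Distributions

Sohn and Song (2024) train on the pair $(Q^\alpha,\alpha)$, where $Q^\alpha=\alpha X_1+(1-\alpha)X_2$ for independent copies $X_1,X_2$ of $X$. The independent temperature $\alpha$ equals one with probability $r$ and is otherwise uniform on $(0,1)$. Let $p^{(r)}$ be the law of this pair. Theorem 1 reduces the effect of tempering on worst-case gradients to a calculation of $\rho_{p^{(r)}}$.

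**Proposition 2.** Let $\|X\|\le1$, $B\ge\sqrt2$, and $\chi(\epsilon)=\sup_{\|u\|=1,\,b\in\mathbb R}P(|u^\top X-b|\le\epsilon)$. Then
$$
\frac rB\,\chi(\epsilon)\le\rho_{p^{(r)}}(\epsilon)\le r\,\chi(5\epsilon)+(1-r)\int_0^1\chi(17\epsilon/y)^2\,dy.
$$
Suppose further that $\chi(\epsilon)\asymp\epsilon^\beta$ as $\epsilon\to0$, with $\beta\in(0,1]\setminus\{1/2\}$, and put $\gamma=\min\{2\beta,1\}$. As $\delta\to0$,
$$
\omega_{p^{(r)}}(\delta)\asymp\delta^{\beta/(1+\beta)}\quad\text{for fixed }r>0,\qquad \omega_{p^{(0)}}(\delta)=O\big(\delta^{\gamma/(1+\gamma)}\big).
$$

Full tempering thus doubles the concentration exponent, up to the limit of one. For $1/2<\beta<1$, it restores the best possible order $\sqrt\delta$. Keeping a fixed positive share of untempered samples retains the original exponent.

## 5 Discussion

The neural distance controls the critic's gradients through a modulus that is now known up to constants for every ReLU architecture and every data distribution on a ball. Some limitations remain. The constants in (1) depend on the current iterate and ours are uniform, so our bounds need not be numerically smaller at each iterate. For large ReLU networks, Theorem 1 is informative only at very small distances, and Theorem 2 is the more useful statement. We do not claim that plain gradient ascent satisfies the density condition used after Theorem 2. The lower bounds allow any law $q$ on the ball, and a particular generator class could behave better. Lastly, Proposition 2 compares targets at equal neural distance and does not address how quickly training reduces that distance.

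# Supplementary Material (SM)

## A Proof

Write $\mu=p-q$, $\nu=p+q$, $\mu(f)=\int f\,d\mu$, and $\sigma(t)=\max\{t,0\}$. The point mass at $x$ is $[x]$. In A.1–A.3, rescaling and positive homogeneity allow us to take $B=M_w(l)=1$. Then $d_{\mathcal D}=\delta$, and every critic is 1-Lipschitz and vanishes at zero.

### A.1 Proposition 1

(a) We have $\rho_p(\epsilon)\le\Lambda\epsilon^\beta$, and the hypothesis at $\epsilon=1$ gives $\Lambda\ge1$. Take $\epsilon=(\delta/\Lambda)^{1/(1+\beta)}$.

(b) Choose orthonormal $u,v$ and $T>0$ such that $m=\mathbf E[|v^\top X|\,1\{|u^\top X|\le T|v^\top X|\}]>0$. Cover $[-T,T]$ by $\lceil T/\epsilon\rceil$ intervals of radius $\epsilon$. If $u^\top X/v^\top X$ lies in the interval centered at $t$, then $|(u-tv)^\top X|\le\epsilon|v^\top X|$. Since $\|u-tv\|\ge1$, each interval contributes at most $\rho_p(\epsilon)$ to $m$. Hence $\rho_p(\epsilon)\ge m\epsilon/(T+1)$, and $\omega_p(\delta)\ge2\sqrt{m\delta/(T+1)}$.

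(c) Since $\rho_p$ is nondecreasing, the limit equals $\rho_p(0+)$, which is at least the stated supremum. For the converse, take near-maximizers $(u_n,v_n)$ for $\epsilon_n\downarrow0$, pass to a convergent subsequence, and apply the reverse Fatou lemma. ∎

### A.2 Theorem 1

#### A.2.1 Backpropagation

For a pattern $\tau\in\{0,1\}^H$, let $K_\tau$ be the set of inputs at which exactly the units with $\tau_i=1$ have positive pre-activation. Freeze the slope of unit $i$ at $1$ if $\tau_i=1$ and at $a$ otherwise. The frozen network has linear pre-activations $u_{\tau,i}^\top x$, with every $u_{\tau,i}$ in the row space of $W_1$. Induction over layers gives
$$
K_\tau=\{x:\ 1\{u_{\tau,i}^\top x>0\}=\tau_i\text{ for all }i\}. \tag{3}
$$
Let $T_j$ be the diagonal matrix of frozen slopes in layer $j$. On $K_\tau$, we have $D_{\mathbf w}(x)=W_dT_{d-1}W_{d-1}\cdots T_1W_1x$, and $\langle U,g_l(\mathbf w;x)\rangle$ is the same product with $W_l$ replaced by $U$. For $\|U\|_F=1$, therefore,
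$$
\langle U,g_l(\mathbf w;x)\rangle=\sum_\tau1_{K_\tau}(x)\,v_\tau^\top x,\qquad\|v_\tau\|\le1. \tag{4}
$$
The same product formula gives $\langle W_l,\Gamma_l\rangle=\mu(D_{\mathbf w})$, so
$$
\|\Gamma_l(\mathbf w)\|_F\ge|\mu(D_{\mathbf w})|. \tag{5}
$$

#### A.2.2 Key lemmas

Fix $\epsilon\in(0,1]$ and put $R=\rho_p(\epsilon)+\delta/\epsilon$. Fix a unit vector $v$ and write $z=v^\top x$. In this subsection and the next, $C$ depends only on $a$ and may change between occurrences.

**Lemma 1.** For every $u$, we have $|\mu(\sigma(u^\top x))|\le\|u\|\delta/(1-a)$. If $d\ge3$, $k\le N$ and $f(x)=\sum_{j=1}^k\pm\kappa(u_j^\top x)$, then
$$
|\mu(\sigma(f))|\le\frac\delta{1-a}\sum_{j=1}^k\|u_j\|.
$$

*Proof.* A chain of $m\ge1$ units with weights one computes $\phi(t)=\max\{t,bt\}$, where $b=a^m\le a$. Moreover,
$$
\sigma(t)=\frac{\phi(t)+b\,\phi(-t)}{1-b^2},
$$
and the coefficients sum to $1/(1-b)\le1/(1-a)$. Taking $m=d-1$ proves the first claim.

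For the second, discard the zero $u_j$. Use first-layer rows $u_j^\top/\|u_j\|^{1/2}$ and one second-layer row with entries $\pm\|u_j\|^{1/2}$. Continuing with a chain computes $\phi(f)$ or $\phi(-f)$ with $m=d-2$. The product of the Frobenius norms is $\sum_j\|u_j\|$, so homogeneity gives the claim. ∎

For $t>0$, put $\Delta_tf=\{\sigma(f+tz)-\sigma(f)\}/t$. Both $\Delta_tf$ and $z1\{f>0\}$ are $z$ times a number in $[0,1]$, and they agree when $|f|>t|z|$. With $\Phi(f)=\mu(z1\{f>0\})$, it follows that
$$
|\mu(\Delta_tf)-\Phi(f)|\le\nu\big(|z|\,1\{|f|\le t|z|\}\big). \tag{6}
$$

The next lemma adapts the classical smoothing argument for the Kolmogorov distance. It transfers the regularity of $p$ to $q$.

**Lemma 2.** Let $y=u^\top x$ with $\|u\|=1$. Then
$$
\nu\big(|z|\,1\{|y|\le\epsilon|z|/2\}\big)\le CR,\qquad|\Phi(y)|\le CR,\qquad|\mu(z)|\le CR.
$$

*Proof.* The function
$$
\psi=\sigma(y+\epsilon z)+\sigma(y-\epsilon z)-2\sigma(y)=\sigma(\epsilon|z|-|y|)
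$$
satisfies $p(\psi)\le\epsilon\rho_p(\epsilon)$, and $|\mu(\psi)|\le C\delta$ by Lemma 1. Hence $\nu(\psi)\le C\epsilon R$. Since $\psi\ge\epsilon|z|/2$ when $|y|\le\epsilon|z|/2$, the first bound follows. The second follows from (6) with $t=\epsilon/2$ and Lemma 1. For the third, use $z=\sigma(z)-\sigma(-z)$ and $\delta\le R$. ∎

In particular, changing an indicator on a hyperplane through the origin changes its integral against $z\,d\mu$ by at most $CR$.

We next treat intersections of $k$ halfspaces. The direct approximation would use one unit for each halfspace and another for $z$, which the architecture may lack. Identity (7) below avoids the extra unit. It is dual to the familiar subdivision of a simplex into combinatorial cubes. Polyhedral decompositions are also used for exact representation with two hidden layers (see Brunck et al., 2026); our constraint is that the width is prescribed.

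**Lemma 3.** Let $d\ge3$, $0\le k\le N$, and $y_j=u_j^\top x$ with $\|u_j\|=1$. Then
$$
\Big|\mu\Big(z\prod_{j=1}^k1\{y_j>0\}\Big)\Big|\le C\,8^NR.
$$

*Proof.* The case $k=0$ is in Lemma 2, so let $k\ge1$. In Steps 1 and 2, assume that some unit vector $e$ satisfies $u_j^\top e\ge1/N$ for all $j$. Then $\|\sum_j\lambda_ju_j\|\ge\sum_j\lambda_j/N$ whenever all $\lambda_j\ge0$.

*Step 1: an identity.* For $I\subseteq\{1,\dots,k\}$, let $f_I=\sum_{j\in I}y_j-\sum_{j\notin I}\sigma(-y_j)$. At every point,
$$
\prod_{j=1}^k1\{y_j>0\}=\sum_{I\ne\emptyset}(-1)^{|I|-1}1\{f_I>0\}. \tag{7}
$$
If all $y_j>0$, every indicator on the right is one, and the sum is one. If some $y_j\le0$, adding or removing $j$ leaves $f_I$ unchanged. The terms then cancel in pairs, once we include the term $I=\emptyset$, which is zero.

*Step 2: each term satisfies $|\Phi(f_I)|\le C2^NR$.* For the full index set, $f_I$ is a nonzero linear form and Lemma 2 applies. For a nonempty proper subset $I$, put
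$$
h=\frac1{1-a}\sum_{j\notin I}\kappa(-y_j),\qquad\ell=\sum_{j\in I}y_j-\frac a{1-a}\sum_{j\notin I}y_j.
$$
Since $\kappa(-y)=-ay+(1-a)\sigma(-y)$, we have $f_I=\ell-h$. The function $h$ uses at most $N-1$ units.

First let $a=0$, and take $t=\epsilon/(2N)$. Since $h\ge0$, every linear form $L$ satisfies $\sigma(L-h)=\sigma(\sigma(L)-h)$. Lemma 1 with $L=\ell+tz$ and $L=\ell$ gives $|\mu(\Delta_tf_I)|\le CN\delta/t$. At each point, $f_I$ equals one of at most $2^N$ linear forms, each of norm at least $1/N$. By Lemma 2, the right side of (6) is at most $C2^NR$. Therefore $|\Phi(f_I)|\le C(N^2+2^N)R\le C2^NR$.

Now let $a>0$, and take $t=a\epsilon/(2N)$. For $n\ge0$, define
$$
F_n=a^n\ell-h=a^n\sum_{j\in I}y_j+\frac{a-a^{n+1}}{1-a}\sum_{j\notin I}y_j+\sum_{j\notin I}\min\{y_j,0\}.
$$
Each of its at most $2^N$ linear pieces is a nonnegative combination of the $y_j$ with coefficient sum at least $a$. Each piece thus has norm at least $a/N$.

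The pair $\kappa(L),-\kappa(-L)$ is a rearrangement of the pair $L,aL$. Consequently,
$$
\sigma(L-h)+\sigma(aL-h)=\sigma(\kappa(L)-h)+\sigma(-\kappa(-L)-h),
$$
and Lemma 1 applies to both terms on the right. Take $L=a^n\ell+tz$ and $L=a^n\ell$, subtract, and divide by $t$. This gives
$$
|\mu(\Delta_tF_n)+a\,\mu(\Delta_{at}F_{n+1})|\le CN\delta/t.
$$
By (6) and Lemma 2, $|\Phi(F_n)+a\Phi(F_{n+1})|\le C2^NR$ uniformly in $n$. Since $|\Phi(F_n)|\le2$, telescoping yields
$$
|\Phi(f_I)|=\Big|\sum_{n\ge0}(-a)^n\{\Phi(F_n)+a\Phi(F_{n+1})\}\Big|\le C2^NR.
$$
In both cases, summing (7) gives the bound $C4^NR$ under the assumption on $e$.

*Step 3: general normals.* We use the sign selection of Bang (1951). Choose $s_j\in\{-1,1\}$ to maximize the norm of $w=\sum_js_ju_j$. The inequality $\|w-2s_ju_j\|\le\|w\|$ gives $s_ju_j^\top w\ge1$. Since $\|w\|\le N$, the vector $e=w/\|w\|$ satisfies $s_ju_j^\top e\ge1/N$.

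Whenever $s_j=-1$, replace $1\{y_j>0\}$ by $1-1\{s_jy_j>0\}$. This changes the product only on $k$ hyperplanes, at a cost of at most $CNR$. Expanding gives at most $2^N$ products, each empty or covered by Steps 1 and 2. ∎

**Lemma 4.** Let $d\ge3$, and let $u_1,\dots,u_m$ be nonzero vectors spanning a space of dimension at most $N$. If $K$ is a Borel set with
$$
\{x:u_j^\top x>0\text{ for all }j\}\subseteq K\subseteq\{x:u_j^\top x\ge0\text{ for all }j\},
$$
then $|\mu(z1_K)|\le C\,3^m8^NR$.

*Proof.* If the open cone is empty, $K$ lies in $m$ hyperplanes and Lemma 2 suffices. Otherwise the cone $\mathcal C$ generated by the $u_j$ is pointed. We use two standard facts.

1. A pointed, finitely generated cone has a triangulation into simplicial cones spanned by subsets of its generators (De Loera et al., 2010).
2. A linear relation among indicators of polyhedral cones remains valid when every cone is replaced by its dual (Barvinok, 2002, Section IV.1).

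Write $\mathcal C_J$ for the cone generated by $\{u_j:j\in J\}$. The relative interiors of the faces $\mathcal C_J$ of a triangulation partition $\mathcal C$. By Möbius inversion, each has indicator $\sum_{I\subseteq J}(-1)^{|J|-|I|}1_{\mathcal C_I}$. There are at most $3^m$ pairs $I\subseteq J$. Thus $1_{\mathcal C}=\sum_Ic_I1_{\mathcal C_I}$ with $\sum_I|c_I|\le3^m$, where every $I$ indexes independent vectors and so has $|I|\le N$. Duality gives
$$
\prod_{j=1}^m1\{u_j^\top x\ge0\}=\sum_Ic_I\prod_{j\in I}1\{u_j^\top x\ge0\}.
$$
Integrate against $z\,d\mu$. By Lemma 2, replacing the left side by $1_K$ and making the inequalities on the right strict costs at most $C(m+3^mN)R$. Lemma 3 bounds the remaining terms. ∎

#### A.2.3 Proof of Theorem 1

**Part (i).** Let $d\ge3$. If $K_\tau$ is nonempty, the zero vectors in (3) impose no constraint. After removing them and negating the vectors with $\tau_i=0$, Lemma 4 applies with $m\le H$. By (4),
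$$
|\langle U,\Gamma_l\rangle|\le C\,2^H3^H8^NR\le C\,48^HR.
$$
Take the supremum over $U$ and the infimum over $\epsilon$.

Let $d=2$. The loss is linear in $W_2$, so $\|\Gamma_2\|\le\delta\le R$. If $u_j^\top$ is the $j$th row of $W_1$, the $j$th row of $\Gamma_1$ is
$$
W_{2,j}\big\{a\,\mu(x)+(1-a)\,\mu(x1\{u_j^\top x>0\})\big\}^\top.
$$
By Lemma 2, its norm is at most $C|W_{2,j}|R$. Summing squares gives $\|\Gamma_1\|_F\le CR$.

**Part (ii).** Let $\Omega$ be the double supremum, and put $\omega=\omega_p(\delta_0)$, $b=a^{d-1}$ and $\phi(t)=\max\{t,bt\}$. For unit $u$, the chain $\phi(u^\top x)$ belongs to $\mathcal D$.

Choose a unit $x_0$ with $\|x_0-\mathbf EX\|\ge1$, and let $q=(1-\delta_0/2)p+(\delta_0/2)[x_0]$. Then $d_{\mathcal D}\le\delta_0$ and $\|\mu(x)\|\ge\delta_0/2$. Since $\phi(t)-\phi(-t)=(1+b)t$, some chain has $|\mu(D)|\ge\delta_0/4$. By (5), $\Omega\ge\delta_0/4$. This settles the case $\omega\le2\delta_0$.

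Otherwise, put $\epsilon=2\delta_0/\omega<1$. The definition of $\omega$ gives $\rho_p(\epsilon)\ge\omega/2$. After choosing the sign of $v$, there are therefore unit vectors $u,v$ with
$$
m=\int_Av^\top x\,dp\ge\frac\omega6,\qquad A=\{x:v^\top x>0,\ |u^\top x|\le\epsilon\,v^\top x\}.
$$
For $x\in A$, let $T_\pm x$ be the projection of $x\pm2\epsilon(v^\top x)u$ onto the unit ball. Then $\pm u^\top T_\pm x>0$ and $\|T_\pm x-x\|\le2\epsilon\,v^\top x$.

Obtain $q_\pm$ from $p$ by moving the fraction $\theta=\omega/(6m)$ of the mass in $A$ through $T_\pm$. Then
$$
d_{\mathcal D}(p,q_\pm)\le d_{W_1}(p,q_\pm)\le2\epsilon\theta m=2\delta_0/3.
$$
At the chain $\phi(u^\top x)$, compare the $v$-components of the first-row gradients under $q_+$ and $q_-$. The unmoved mass cancels, so
$$
2\Omega\ge\theta\int_A(v^\top T_+x-b\,v^\top T_-x)\,dp\ge\frac{(1-a)\omega}6-\frac{4\delta_0}3.
$$
Together with $\delta_0\le4\Omega$, this gives $\Omega\ge(1-a)\omega/44$.

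**Part (iii).** Write $H=2k+2$ with $k\ge2$, and take hidden widths $2k+1$ and $1$. Let $\xi$ be uniform on the surface $\{\|\xi\|_1=1/2\}\subset\mathbb R^k$. For $0<h\le1/2$, let $p$ and $q$ be the laws of $(1/2,\xi)$ and $(1/2,(1+h)\xi)$, with coordinates $x_0,\dots,x_k$. Then $0<\delta\le h$. An affine hyperplane in $\mathbb R^k$ contains at most one of the $2^k$ facets and meets the others in null sets. By Proposition 1(c), $\limsup_{h\to0}\omega_p(\delta)\le2^{-k}$.

Give $W_1$ the rows $e_0^\top/\sqrt2$ and $\pm e_j^\top/(2\sqrt k)$, $1\le j\le k$, so that $\|W_1\|_F=1$. Take $W_3=1$, and choose a feasible $W_2$ for which the second pre-activation is a positive multiple of
$$
\sum_{j=1}^k|x_j|-(1+h/2)\,\sigma(x_0).
$$
This is negative under $p$ and positive under $q$. The entry of $\Gamma_2$ attached to the unit $\sigma(x_0/\sqrt2)$ thus has absolute value $1/(2\sqrt2)$. Since $\frac16\,2^{H/2}2^{-k}=\frac13<\frac1{2\sqrt2}$, the claim holds for small $h$. ∎

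### A.3 Theorem 2

We may assume that $\mathcal I$ is closed. For a continuous piecewise linear function $f$ on $\mathcal I$ with successive slopes $s_1,\dots,s_m$, put $s_0=s_{m+1}=0$ and
$$
V(f)=\sum_{i=0}^m|s_{i+1}-s_i|.
$$
This is a seminorm and is unchanged by refining the pieces. The next lemma is an elementary form of the depth saturation of univariate ReLU networks established by Nakhleh and Nowak (2026). We apply it along a line of weights.

**Lemma 5.** $V(\kappa(f))\le V(f)$.

*Proof.* Since $\kappa(f)=af+(1-a)\sigma(f)$, it suffices to treat $\sigma$. Refine the pieces so that, in the interior of each, either $f>0$ or $f\le0$. Applying $\sigma$ replaces the slopes in each maximal block of pieces of the second kind by zeros. The slope $s_-$ preceding such a block is nonpositive, and the slope $s_+$ following it is nonnegative. This includes the end values $s_0,s_{m+1}$. The new variation across the block is $|s_-|+|s_+|=|s_+-s_-|$, which is at most the old variation. ∎

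Fix $x$ and let $f_x(t)=D_{\mathbf w_t}(x)$. The pre-activations of layer $l$ are affine in $t$, and their slope vector has norm at most one. Their vector of $V$-values therefore has norm at most two. By Lemma 5, an activation does not increase any entry of this vector. After multiplication by $W_j$, the new vector is entrywise at most $|W_j|$ times the old one, where $|W_j|$ is the matrix of absolute values. That matrix has operator norm at most $\|W_j\|_F\le1$. Hence $V(f_x)\le2$.

Outside finitely many $t$, each pre-activation is either nonzero or locally identically zero. At those $t$, backpropagation is exact: $f_x'(t)=\langle U,g_l(\mathbf w_t;x)\rangle$. Let $F(t)=\mu(D_{\mathbf w_t})$ and $\gamma(t)=\langle U,\Gamma_l(\mathbf w_t)\rangle$. By Fubini's theorem, $F$ is a primitive of $\gamma$, and $|F|\le\delta$ on $\mathcal I$.

If $f_x$ has slope $s_i$ on $[t_{i-1},t_i]$, summation by parts gives
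$$
\Big|\int_{\mathcal I}\gamma f_x'\,dt\Big|=\Big|\sum_is_i\{F(t_i)-F(t_{i-1})\}\Big|\le\delta\,V(f_x)\le2\delta.
$$
Since $|\mu|$ has total mass $2d_{\rm TV}$, a second use of Fubini's theorem yields
$$
\int_{\mathcal I}\gamma^2\,dt=\int\Big(\int_{\mathcal I}\gamma f_x'\,dt\Big)\mu(dx)\le4\delta\,d_{\rm TV}.
$$
Undoing the normalization multiplies the integral by $S_l^2M_w(l)=S_lS$, which gives the stated bound.

For sharpness, take $p=[(1/2,0)]$ and $q=(1-\theta)p+\theta[(1/2,h)]$, with $0<h\le1/2$ and $0<\theta\le1$. Use the ReLU chain with first row $(t,1/2)$, $|t|\le1/2$. Then $|\gamma(t)|=\theta/2$ on $(-h,0)$, so the integral is at least $\theta^2h/4$. On the other hand, $d_{\mathcal D}\le\theta h$ and $d_{\rm TV}=\theta$. ∎

### A.4 Theorem 3

The upper bounds apply Landau–Kolmogorov interpolation along a segment of weights. We use three classical facts (DeVore and Lorentz, 1993).

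- *Markov's inequality.* A polynomial $P$ of degree at most $n$ satisfies $\sup_{[0,h]}|P'|\le(2n^2/h)\sup_{[0,h]}|P|$.
- *Bernstein's theorem.* If $F$ is holomorphic and bounded by $A$ on a complex neighborhood of $[0,1]$, its Chebyshev coefficients are at most $2A\theta^n$ in modulus. Here $\theta<1$ depends only on the neighborhood.
- *Bernstein's growth bound.* A polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^n\le3^n$ on the unit disc.

Assume $\Gamma_l\ne0$. Let $F_\pm(t)$ be the value of $\mu(D_{\mathbf w})$ after $W_l$ is replaced by
$$
(1-t)W_l\pm t\,M_w(l)\,\Gamma_l/\|\Gamma_l\|_F.
$$
These weights are feasible for $t\in[0,1]$, so $|F_\pm|\le d_{\mathcal D}$ there. Also, $F_+'(0)-F_-'(0)=2M_w(l)\|\Gamma_l\|_F$. In particular $d_{\mathcal D}>0$, and it suffices to bound $|F'(0)|$ for $F=F_\pm$. Let $D_t$ be the corresponding critic.

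**Part (i).** We claim that, in each layer, the $t$-derivatives of orders $0,\dots,s-1$ are bounded and Lipschitz in $(t,x)$ in Euclidean norm, with constants free of the widths. Multiplication by a weight matrix preserves this property, since the matrix is affine in $t$ and has bounded norm.

For an activation applied to a vector $y$, order zero follows from (A2). A derivative of positive order is a sum of boundedly many entrywise products
$$
\kappa_j^{(i)}(y)\odot\partial_t^{m_1}y\odot\cdots\odot\partial_t^{m_i}y,\qquad1\le i\le s-1.
$$
The first factor is bounded and Lipschitz in the maximum norm. The inequality $\|y\odot y'\|\le\|y\|_\infty\|y'\|$ then completes the induction.

It follows that $F^{(s-1)}$ is $Cd_{\rm TV}$-Lipschitz and is bounded by $Cd_{W_1}$. In general, suppose that $F^{(m-1)}$ is $A$-Lipschitz, with $m\ge2$ and $A\ge d_{\mathcal D}$. The Taylor polynomial of $F$ of degree $m-1$ at zero is bounded by $d_{\mathcal D}+Ah^m$ on $[0,h]$. Markov's inequality with $h=(d_{\mathcal D}/A)^{1/m}\le1$ gives
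$$
|F'(0)|\le4m^2\,d_{\mathcal D}^{1-1/m}A^{1/m}.
$$
For $m=1$, this inequality is immediate. Apply it with $(m,A)=(s,Cd_{\rm TV})$ and $(s-1,Cd_{W_1})$, enlarging $C$ so that $A\ge d_{\mathcal D}$.

**Part (ii).** Let a complex $t$ lie within distance $h$ of some $t_0\in[0,1]$. By induction over layers, the pre-activations at $t$ differ in norm from the real ones at $t_0$ by at most $Ch$. For a small $h$ independent of the widths, they all stay in the strips. The activations are Lipschitz on these strips. Thus $D_t(x)$ is holomorphic in $t$, and bounded by $C$ and $C$-Lipschitz in $x$ on the ball. Hence $|F|\le A=C\min\{d_{\rm TV},d_{W_1}\}$ on this neighborhood of $[0,1]$.

By Bernstein's theorem and Markov's inequality applied term by term, the Chebyshev truncations $P_n$ of $F$ satisfy
$$
\sup_{[0,1]}\big(|F-P_n|+|F'-P_n'|\big)\le CA\theta^n
$$
for a fixed, possibly larger, $\theta<1$. Therefore
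$$
|F'(0)|\le2n^2(d_{\mathcal D}+CA\theta^n)+CA\theta^n.
$$
Take $n=\lceil\log(e+A/d_{\mathcal D})/\log(1/\theta)\rceil$.

**Part (iii), finite smoothness.** For small $h>0$, let $p$ and $q$ be the positive and negative parts of
$$
\mu=2^{1-s}\sum_{i=0}^s(-1)^{s-i}\binom si[(1/2,ih)].
$$
Both have mass one. Along the line $x_1=1/2$, the $(s-1)$th derivative of every critic is $C$-Lipschitz. As $\mu$ is an $s$th difference, $d_{\mathcal D}\le Ch^s$.

Take a single unit with output weight one and first row $u^\top=(-(s-1)h,\,1/2)$. Its pre-activation at the $i$th point is $(i-s+1)h/2$, which is positive only for $i=s$. Near zero,
$$
\kappa'(t)=P(t)+c\,\sigma(t)^{s-1}+O(|t|^s),\qquad\deg P\le s-1,\quad c\ne0.
$$
The $s$th difference annihilates $P$. The first entry of the gradient is therefore
$$
\tfrac12\,\mu(\kappa'(u^\top x))=2^{-s}c\,(h/2)^{s-1}+O(h^s).
$$
For small $h$, its absolute value is at least a constant times $d_{\mathcal D}^{1-1/s}$.

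**Part (iii), Tanh.** Take $d_X=1$ and write $\tanh t=\sum_{j\text{ odd}}c_jt^j$. The formula $|c_j|=2(2/\pi)^{j+1}\sum_{k\ge0}(2k+1)^{-j-1}$ gives $2^{-j}\le|c_j|\le1$.

Let $n\ge2$ be even, let $T_n$ be the Chebyshev polynomial, and write $wT_n(w)=\sum_jb_jw^j$. This polynomial is odd, and $\sum_j|b_j|=|T_n(\mathrm i)|\le3^n$. Put $h=1/100$. On polynomials of degree at most $3n$, define a linear functional by $x^j\mapsto b_j/c_j$ for odd $j\le n+1$, and $x^j\mapsto0$ otherwise.

If such a polynomial is bounded by one on $[-h,h]$, the growth bound and Cauchy's estimate bound its $j$th coefficient by $27^nh^{-j}$. The functional thus has norm at most
$$
A_n=3^n\cdot2^{n+1}\cdot27^nh^{-n-1}=2\cdot162^nh^{-n-1}.
$$
By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\lambda$ on $[-h,h]$ with total mass zero and $|\lambda|([-h,h])\le A_n$. Adding common mass to the positive and negative parts of $\lambda/A_n$ gives probability measures with $p-q=\lambda/A_n$.

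For $|w|\le1$, we have $f(w):=\int\tanh(wx)\,d\lambda=wT_n(w)+e_n(w)$, where $e_n(0)=0$ and
$$
|e_n'(w)|\le A_n\sum_{j>3n}jh^j\le2A_n(2h)^{3n+1}=8(1296h^2)^n\le1.
$$
Thus $|f(w)|\le2|w|$. Since $T_n'(1)=n^2$, also $f'(1)\ge n^2$. At any width, the Cauchy–Schwarz inequality gives
$$
|\mu(D_{\mathbf w})|=A_n^{-1}\Big|\sum_jW_{2,j}\,f(W_{1,j})\Big|\le2/A_n.
$$
So $d_{\mathcal D}\le2/A_n$, while a single unit with both weights equal to one has $\|\Gamma_1\|_F\ge n^2/A_n$. Since $\log A_n\asymp n$ and $t\log^2(1/t)$ is increasing near zero, this is at least a constant times $d_{\mathcal D}\log^2(1/d_{\mathcal D})$. ∎

### A.5 Proposition 2

For the lower bound, use the normal $(u,-b)/\sqrt{1+b^2}$ in Definition 1, let $v$ select the coordinate $\alpha$, and restrict to the event $\alpha=1$.

For the upper bound, $\rho_{p^{(r)}}(\epsilon)$ is at most the supremum of $P(|Y|\le\sqrt2\epsilon)$ over unit vectors $(u,u_0)$, where
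$$
Y=u^\top Q^\alpha+u_0\alpha=\alpha Y_1+(1-\alpha)Y_2,\qquad Y_1=u^\top X_1+u_0,\quad Y_2=u^\top X_2.
$$
Put $M=\max\{|Y_1|,|Y_2|\}$. For every $t>0$,
$$
P(|Y_1|\le t)\le\chi(3t),\qquad P(M\le t)\le\chi(3t)^2.
$$
If $\|u\|>1/2$, this follows from the definition of $\chi$ and independence. If $\|u\|\le1/2$, then $|Y_1|\ge(\sqrt3-1)/2>1/3$, while $\chi(3t)=1$ for $t\ge1/3$. The event $\alpha=1$ therefore contributes at most $r\chi(5\epsilon)$.

Now let $\alpha$ be uniform, and condition on $X_1,X_2$. Suppose that $M>4t$ and that $|Y|\le t$ for some $\alpha\in[0,1]$. Then $|Y_1-Y_2|\ge M-t\ge M/2$, so the set of such $\alpha$ has length at most $4t/M$. Hence
$$
P(|Y|\le t)\le\mathbf E\min\{1,4t/M\}\le\int_0^1P(M\le4t/y)\,dy\le\int_0^1\chi(12t/y)^2\,dy.
$$
Taking $t=\sqrt2\epsilon$ proves the upper bound.

Finally, if $\chi(\epsilon)\asymp\epsilon^\beta$, the integral is $O(\epsilon^{2\beta})$ for $\beta<1/2$ and $O(\epsilon)$ for $\beta>1/2$. Thus $\rho_{p^{(0)}}(\epsilon)=O(\epsilon^\gamma)$, and $\rho_{p^{(r)}}(\epsilon)\asymp\epsilon^\beta$ for fixed $r>0$. Minimizing over $\epsilon$ in Definition 1 gives the stated orders. ∎
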